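\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Bounded Number of Convex Models Suffices for\\
Nonsmooth and Nonconvex Sample Average Problems}
\author{Claude}
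\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a stochastic program whose integrands are max-min combinations of convex functions yields a problem with exponentially many convex pieces, and with local minimizers that the true problem does not have. This work shows that the proximal-type method of Sempere, de Oliveira and Royset overcomes both difficulties with a model of bounded size. The model branches on the $q$ scenarios closest to a kink and freezes all others. Suppose that the true problem has $m$ KKT points, all nondegenerate, and that the sample size $N$ is at least a constant multiple of the dimension. Except with probability $Cme^{-bq}$, the points that minimize their own model are exactly the solutions of the sampled problem in fixed neighborhoods of the true local minimizers. From any feasible point, the optimal value in one such neighborhood is reached to accuracy $\epsilon$ in $O(m\log(N/\epsilon))$ iterations. The constants depend on the conditioning of the problem, but neither on $N$ nor on the dimension. If the true problem has a single local minimizer, the sampled problem is thus solved to global optimality. The exponential rate in $q$ is optimal. The main tool is an expansion of the sampled KKT map around a random center, valid down to distances of order $1/N$.
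\end{abstract}

\section{Introduction}

Reliability-based design, clustering and learning with truncated losses lead to expectations of functions built from convex pieces by maxima and minima. In practice, the expectations are replaced with averages over $N$ scenarios. The true problem is often smooth. The sampled one is not, and its functions are pointwise minima of exponentially many convex functions.

Sempere, de Oliveira and Royset \cite{SOR} propose a method for such problems that minimizes, at each iteration, the pointwise minimum of finitely many convex models of an improvement function. They prove that cluster points are critical for the model. They also suggest that richer models should give better points, and leave convergence rates for future work. This raises the question studied here: \emph{what does a richer model buy, and how rich must it be?}

Existing answers are mostly phrased in terms of stationarity. Pang, Razaviyayn and Alvarado \cite{PRA} obtain B-stationary points by enumerating nearly active pieces, and randomized variants reduce the work per iteration \cite{PRA,FY,LHP,Niu}. Van Dessel and Glineur \cite{VG} certify local optimality for sums of minima by mixed-integer programs on small neighborhoods. On the statistical side, Qi, Cui, Liu and Pang \cite{QCLP} prove consistency of directional stationary points under a separation condition, which cannot be dropped in general \cite{TR}.

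Even local optimality is a weak guarantee, however. For smooth integrands, Mei, Bai and Montanari \cite{MBM} showed that the local minimizers of the sampled and true problems correspond one-to-one. Wang, D\'iaz and Jiang \cite{WDJ} recently showed that benign landscapes do not transfer in this way to nonsmooth problems. Smoothing the sample average gives approximate local minimizers of the true problem \cite{JLGJ}, but does not solve the sampled one.

We prove that the correspondence is restored once local optimality is replaced with optimality for a small nonconvex model. Branching on $q\approx\log(m/\delta)$ scenarios suffices for confidence $1-\delta$, where $m$ is the number of true KKT points. The method then leaves every true saddle point and converges linearly, in value, to the exact optimum of the sampled problem near a true local minimizer (Theorem~\ref{thm:main}). If there is only one such minimizer, $(2m/\delta)^{C}\log(N/\epsilon)$ convex programs give an $\epsilon$-global solution (Corollary~\ref{cor:global}). We also obtain a nonsmooth counterpart of the result of \cite{MBM} that needs no convexity: minimizing over balls of radius $q/N$ removes all spurious local minimizers.

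Everything rests on showing that only boundedly many scenarios matter near a solution. The position of the solution depends on the sample. A union bound over positions in $\R^n$ would leave about $n\log N$ relevant scenarios, hence $N^{O(n)}$ convex models. Expanding around the true solution does not help either, as the remainder is of order $N^{-3/4}$ already for sample quantiles \cite{Kiefer}. We instead reveal the sample in stages, and locate the solution without looking at the scenarios that may still have a kink near it. Setting aside scenarios whose active piece is already known is a classical algorithmic idea \cite{Megiddo,PK}. Here it serves to preserve independence. At each stage we use a margin argument in the spirit of Foster, Sekhari and Sridharan \cite{FSS}.

Section~\ref{sec:pre} states the assumptions, and Section~\ref{sec:model} defines the model. Section~\ref{sec:loc} contains the probabilistic core, which Section~\ref{sec:algo} turns into the main theorem. Section~\ref{sec:ex} shows that the dependence on $q$ is sharp.

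\paragraph{Notation:} Norms are Euclidean or operator norms, $\B(x,r)$ is a closed ball, and $[t]_+=\max\{t,0\}$. A single number $\Lambda\ge1$ bounds all data. Constants hidden in $O(\cdot)$ depend \emph{only} on $\Lambda$. The letters $b$ and $C$ denote small and large positive constants that may change from line to line. They depend on $\Lambda$ and on the accuracy parameter of the statement at hand, but never on $n$, $N$, $m$ or $q$.

\section{Problem Statement and Prerequisites}\label{sec:pre}

Let $X\subset\R^n$ be a closed ball of radius at most $\Lambda$, and let $g_1,\dots,g_p$, with $p\le\Lambda$, be functions of $x\in X$ that are measurable in a random element $\omega$. These \emph{pieces} are split into two families, one for the objective and one for the constraint. Given collections $\mathcal F$ and $\mathcal C$ of nonempty subsets of the respective families, set
\[
\ff(x,\omega)=\max_{I\in\mathcal F}\min_{\ell\in I}g_\ell(x,\omega),\qquad
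\cc(x,\omega)=\max_{I\in\mathcal C}\min_{\ell\in I}g_\ell(x,\omega).
\]
Buffered probability constraints for systems described by cut sets have this form \cite[\S8.2]{SOR}. The true problem is
\begin{equation}\label{true}
\min_{x\in X}\ f(x):=\E\,\ff(x,\omega)\quad\text{s.t.}\quad c(x):=\E\,\cc(x,\omega)\le0.
\end{equation}
For independent copies $\omega^1,\dots,\omega^N$ of $\omega$, the sampled problem is
\begin{equation}\label{saa}
\min_{x\in X}\ f_N(x):=\frac1N\sum_{j=1}^N\ff(x,\omega^j)\quad\text{s.t.}\quad c_N(x):=\frac1N\sum_{j=1}^N\cc(x,\omega^j)\le0.
\end{equation}
Unless stated otherwise, \emph{feasible} refers to \eqref{saa}.

Let $\gap(x,\omega)$ be the smallest value of $|g_\ell(x,\omega)-g_{\ell'}(x,\omega)|$ over pairs $\ell\ne\ell'$ in the same family, and let
\[
\nu(x,t):=\tfrac1N\,\bigl|\{j:\gap(x,\omega^j)\le t\}\bigr|.
\]

\begin{assumption}[Data]\label{A1}\mbox{}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
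\item Each $g_\ell(\cdot,\omega)$ is convex and $C^2$. Its value, gradient and Hessian are bounded by $\Lambda$ on $X$, and its Hessian is $\Lambda$-Lipschitz.
\item $\PP(\gap(x,\omega)\le t)\le\Lambda t$ for all $x\in X$ and $t\ge0$.
\item The functions $f$ and $c$ are $C^2$, with $\Lambda$-Lipschitz Hessians bounded by $\Lambda$.
\end{enumerate}
\end{assumption}

Condition (b) holds, for instance, if the differences of the pieces have bounded densities. By (a), the gap is $2\Lambda$-Lipschitz in $x$. Hence
\begin{equation}\label{order}
\gap(x,\omega)>2\Lambda r\ \Longrightarrow\ \text{the order of the pieces in each family is constant on }\B(x,r)\cap X.
\end{equation}

\begin{assumption}[Nondegeneracy]\label{A2}
Problem \eqref{true} has KKT points $\bar x_1,\dots,\bar x_m$, and:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\B(x,1/\Lambda)\subset X$ whenever $x\in X$ and $c(x)\le1/\Lambda$.
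\item Each $\bar x_i$ is either an \emph{interior} point, with $c(\bar x_i)\le-1/\Lambda$, or a \emph{boundary} point, with $c(\bar x_i)=0$ and multiplier $\bar\lambda_i\in[1/\Lambda,\Lambda]$. Moreover $\norm{K_i^{-1}}\le\Lambda$, where, respectively,
\[
K_i=\nabla^2f(\bar x_i)\qquad\text{or}\qquad
K_i=\begin{pmatrix}\nabla^2(f+\bar\lambda_ic)(\bar x_i)&\nabla c(\bar x_i)\\ \nabla c(\bar x_i)^\top&0\end{pmatrix}.
\]
\item For all $x\in X$ and $\theta\in[0,1]$,
\[
\min_i\norm{x-\bar x_i}\le\Lambda\bigl(\norm{(1-\theta)\nabla f(x)+\theta\nabla c(x)}+\theta|c(x)|+[c(x)]_+\bigr).
\]
\end{enumerate}
\end{assumption}

This quantifies the usual regularity conditions. Suppose that the feasible set of \eqref{true} is nonempty and interior to $X$, and that every Fritz John point is a KKT point with strict complementarity and an invertible KKT matrix. Then Assumption~\ref{A2} holds for some $\Lambda$, by the inverse function theorem and compactness. We denote by $I^*$ the set of indices $i$ such that $\bar x_i$ is a local minimizer of \eqref{true}.

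\paragraph{Gradients.} We write $\nabla\ff(x,\omega)$ for the gradient of the first piece of $\ff$ whose value at $x$ equals $\ff(x,\omega)$. We do the same for $\cc$, and define $\nabla f_N$ and $\nabla c_N$ by averaging. Two Lipschitz functions of one variable have the same derivative almost everywhere on the set where they agree. Therefore the fundamental theorem of calculus holds with these gradients along every segment. By Assumption~\ref{A1}(b) and dominated convergence, $\nabla f=\E\nabla\ff$ and $\nabla c=\E\nabla\cc$.

\paragraph{Concentration.} Besides the Hoeffding and Chernoff bounds, we use two known inequalities.

\begin{prop}\label{prop:conc}
Let $\xi^1,\dots,\xi^k$ be independent copies of a random element $\xi$, and let $t>0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Let $\varphi(\theta,\xi)=h_\xi(\inner{v_1(\xi)}{\theta},\dots,\inner{v_d(\xi)}{\theta})$, where $h_\xi$ is $G$-Lipschitz, $\theta$ ranges over a subset of a Euclidean space, and $\norm\theta$, $\norm{v_\alpha}$, $|\varphi|\le A$. With probability at least $1-2e^{-kt^2/(2A^2)}$,
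\[
\sup_\theta\Bigl|\frac1k\sum_j\varphi(\theta,\xi^j)-\E\varphi(\theta,\xi)\Bigr|\le3GA^2\sqrt{d/k}+t.
\]
\item If $Y(\xi)$ is a centered symmetric matrix of order $n$ with $\norm{Y}\le A$, then $\norm{\frac1k\sum_jY(\xi^j)}\le t$ with probability at least $1-2ne^{-kt^2/(8A^2)}$.
\end{enumerate}
\end{prop}

Item (ii) is the matrix Hoeffding inequality \cite{Tropp}. For (i), Maurer's contraction inequality \cite{Maurer} gives, with independent random signs,
\[
\E\sup_\theta\sum_j\varepsilon_j\varphi(\theta,\xi^j)\le\sqrt2\,G\,\E\sup_\theta\sum_{j,\alpha}\varepsilon_{j\alpha}\inner{v_\alpha(\xi^j)}{\theta}\le\sqrt2\,GA^2\sqrt{kd}.
\]
Symmetrization and the bounded differences inequality \cite{BLM} then yield the claim. Taking $d=1$ and $h_\xi$ the identity gives a dimension-free bound for averages of bounded vectors.

\begin{lemma}\label{lem:coarse}
Let $\eta_0\in(0,1)$ and $N\ge Cn$. With probability at least $1-e^{-bN}$, for all $x\in X$ and $t\ge0$, the values and gradients of $f_N$ and $c_N$ at $x$ are within $\eta_0$ of those of $f$ and $c$, and $\nu(x,t)\le\Lambda t+\eta_0$.
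\end{lemma}

\begin{proof}
Take a $\delta$-net of $X$ with at most $(3\Lambda/\delta)^n$ points, and a grid of mesh $\delta$ for $t\in[0,1]$; larger $t$ are trivial. By Proposition~\ref{prop:conc}(i) and a union bound, the assertions hold with accuracy $\delta$ on the net and the grid, with the stated probability. Let $x$ be within $\delta$ of a net point $x'$. Passing from $x'$ to $x$ changes values and gaps by $O(\delta)$. By \eqref{order}, it changes the scenario gradients by $O(\delta)$, except for a fraction $\nu(x',2\Lambda\delta)=O(\delta)$ of the scenarios. It remains to take $\delta$ small.
\end{proof}

\section{Model and Optimality Condition}\label{sec:model}

At a feasible point $x$, the improvement function used in \cite{SOR} reads
\[
H(y;x)=\max\{f_N(y)-f_N(x),\ c_N(y)\}.
\]
A \emph{selection} for a scenario picks one index from each set in $\mathcal F\cup\mathcal C$. It is \emph{active at $x$} if each chosen piece attains the corresponding minimum at $x$. Let $a$ be a tuple of selections, one per scenario. Replacing every minimum with the chosen piece gives convex functions $f_N^a\ge f_N$ and $c_N^a\ge c_N$.

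Fix an integer $q\le N$. Let $J(x)$ consist of $q$ scenarios with the smallest values of $\gap(x,\omega^j)$, with ties broken arbitrarily. For each $j\notin J(x)$, freeze a selection that is active at $x$. Let $A(x)$ be the set of tuples that use the frozen selections outside $J(x)$ and are arbitrary on $J(x)$. Our model is
\begin{equation}\label{model}
\M(y;x):=\min_{a\in A(x)}\M_a(y;x),\qquad \M_a(y;x):=\max\{f_N^a(y)-f_N(x),\ c_N^a(y)\}.
\end{equation}
It is the minimum of $|A(x)|=e^{O(q)}$ convex functions, whatever the values of $N$ and $n$.

\begin{lemma}\label{lem:model}
Let $x$ be feasible, $y\in X$ and $t=2\Lambda\norm{y-x}$. Then
\[
0\le\M(y;x)-H(y;x)\le t\,\nu(x,t).
\]
If $\nu(x,t)\le q/N$, then $\M(y;x)=H(y;x)$.
\end{lemma}

\begin{proof}
The first inequality is clear. Take $a\in A(x)$ active at $x$ in all scenarios. By \eqref{order}, it remains active at $y$ in the scenarios whose gap at $x$ exceeds $t$. In any other scenario its error at $y$ is at most $t$, by Lipschitz continuity. If there are at most $q$ such scenarios, they all belong to $J(x)$, and we may give them selections that are active at $y$.
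\end{proof}

\begin{definition}[Model optimality]
A feasible point $x$ is \emph{M-optimal} if $x\in\arg\min_{y\in X}\M(y;x)$.
\end{definition}

Every global solution of \eqref{saa} is M-optimal, because $\M\ge H$ and $\M(x;x)=0$. Every M-optimal point is FM-critical in the sense of \cite{SOR}. The latter notion only tests the convex models that touch $H(\cdot;x)$ at $x$, so it holds at every local minimizer. M-optimality also tests those that do not touch.

\section{The Sampled Problem near a KKT Point}\label{sec:loc}

Convexity of the pieces plays no role in this section. Fix a KKT point $\bar x$ and its matrix $K$. If it is a boundary point, put $z=(x,\lambda)$, $\bar z=(\bar x,\bar\lambda)$ and
\[
\Phi(z,\omega)=\bigl(\nabla\ff(x,\omega)+\lambda\nabla\cc(x,\omega),\ \cc(x,\omega)\bigr).
\]
If it is an interior point, put $z=x$, $\bar z=\bar x$ and $\Phi(z,\omega)=\nabla\ff(x,\omega)$. Let $\Phi(z)$ and $\Phi_N(z)$ be the expectation and the sample average of $\Phi(z,\omega)$. Then $\Phi(\bar z)=0$ and $D\Phi(\bar z)=K$. On $\B(\bar z,1/\Lambda)$, the vectors $\Phi(z,\omega)$ are $O(1)$ and $D\Phi$ is $O(1)$-Lipschitz.

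We first control, on a fixed ball, a sample drawn from a rare event.

\begin{lemma}\label{lem:ball}
For each $\delta\in(0,1)$ there is $\bar r>0$, depending on $\Lambda$ and $\delta$, with the following property. Let $\B(z^\circ,r)\subset\B(\bar z,1/\Lambda)$ with $0<r\le\bar r$, let $U$ be an event of probability $\pi\ge r$, and let $\xi^1,\dots,\xi^k$ be independent with law $\PP(\cdot\mid U)$. With probability at least $1-Ce^{-bk}$, for all $z\in\B(z^\circ,r)$ and $t\in[0,r]$,
\[
\Bigl\|\frac1k\sum_j\Phi(z,\xi^j)-\E[\Phi(z,\omega)\mid U]\Bigr\|\le\delta,\qquad
\frac1k\,\bigl|\{j:\gap(x,\xi^j)\le t\}\bigr|\le\frac{\Lambda t}{\pi}+\delta.
\]
\end{lemma}

\begin{proof}
Let $w\in(0,1)$, to be chosen below, and $\bar r=w/(2\Lambda)$. Write $x=x^\circ+ru$ with $\norm u\le1$. For each pair $\ell<\ell'$ in the same family, consider the score
\[
\sigma_{\ell\ell'}=r^{-1}(g_\ell-g_{\ell'})(x^\circ,\omega)+\inner{\nabla(g_\ell-g_{\ell'})(x^\circ,\omega)}{u}.
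\]
It differs from $r^{-1}(g_\ell-g_{\ell'})(x,\omega)$ by at most $\Lambda r\le w/2$. Let $\underline\sigma=\min|\sigma_{\ell\ell'}|$.

If $\underline\sigma\ge w$, the sign vector $S$ of the scores determines the active pieces at $x$. Then $\Phi(z,\omega)=V_S(\omega)+O(r)$, where $V_S(\omega)$ is the formula for $\Phi$ evaluated at $z^\circ$ with those pieces. Put $V_S=0$ if $S$ does not describe an order of the pieces. Define
\[
\widetilde\Phi(u,\omega)=\min\{1,\underline\sigma/w\}\,V_S(\omega),\qquad
\chi_t(u,\omega)=\min\bigl\{1,[2-(\underline\sigma-t/r)/w]_+\bigr\}.
\]
These functions satisfy
\begin{equation}\label{sandwich}
\norm{\Phi(z,\omega)-\widetilde\Phi(u,\omega)}=O(w+\chi_0(u,\omega)),\qquad
\mathbf 1_{\{\gap(x,\omega)\le t\}}\le\chi_t(u,\omega)\le\mathbf 1_{\{\gap(x,\omega)\le t+3wr\}}.
\end{equation}
Since $\pi\ge r$, Assumption~\ref{A1}(b) gives $\E[\chi_t\mid U]\le\Lambda t/\pi+3\Lambda w$.

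Let $e$ be a unit vector. Both $\inner{\widetilde\Phi}{e}$ and $\chi_t$ are $O(1/w)$-Lipschitz functions of the scores, of $t/r$, and of the bounded numbers $\inner{V_S}{e}$, with $S$ ranging over all sign vectors. For $\inner{\widetilde\Phi}{e}$, this uses that it vanishes when a score does. These are $O(1)$ affine functions of $\theta=(u,e,t/r)$, with linear parts of norm $O(1)$, and their constant terms can be absorbed in the outer function. By Proposition~\ref{prop:conc}(i), with probability at least $1-4e^{-bk}$ the sample averages of $\widetilde\Phi$ and $\chi_t$ are uniformly within $O(w+1/(w\sqrt k))$ of their conditional expectations.

In view of \eqref{sandwich}, both assertions hold with $O(w+1/(w\sqrt k))$ in place of $\delta$. Choosing $w$ as a small multiple of $\delta$ proves the lemma for $k\ge w^{-4}$. For smaller $k$ it is trivial once $C$ is large.
\end{proof}

The next theorem says that $\Phi_N$ is nearly linear around a suitable random point, at all scales down to $1/N$.

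\begin{theorem}\label{thm:loc}
For each $\eta\in(0,1/(2\Lambda)]$ there is $R\in(0,\eta]$, depending on $\Lambda$ and $\eta$, such that the following holds for every $s\in[1/N,R]$. With probability at least $1-Ce^{-bNs}-Cne^{-bN}$, there is a point $\hat z$ with $\norm{\hat z-\bar z}\le\min\{\eta R,C\sqrt s\}$ such that
\begin{align}
\norm{\Phi_N(z)-K(z-\hat z)}&\le\eta r,\label{lin}\\
\nu(x,t)&\le\Lambda t+\eta r,\label{count}
\end{align}
for all $r\in[s,R]$, $z\in\B(\hat z,r)$ and $t\in[0,r]$.
\end{theorem}

\begin{proof}
Let $\delta$ be a sufficiently small multiple of $\eta$. Put $r_0=\min\{\delta,\bar r,1/\Lambda\}$, $R=r_0/4$ and $r_k=2^{-k}r_0$. Let $\bar k$ be the last index with $r_{\bar k}\ge4s$. Attach to each scenario an independent label $\upsilon$, uniform on $[0,1]$, and regard it as part of $\omega$.

Start with $z_0=\bar z$. Given $z_k$, with primal part $x_k$, define
\[
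\B_k=\B(z_k,r_k),\qquad U_k=\{\omega:\gap(x_k,\omega)\le2\Lambda r_k\ \text{ or }\ \upsilon\le r_k\}.
\]
Let $\pi_k=\PP(U_k)$, and let $N_k$ be the number of scenarios in $U_k$. The labels ensure that $r_k\le\pi_k\le(2\Lambda^2+1)r_k$. Replace the scenarios in $U_k$ with their expected contribution:
\[
\Psi_k(z)=\frac1N\sum_{j:\,\omega^j\notin U_k}\Phi(z,\omega^j)+\E\bigl[\Phi(z,\omega)\mathbf 1_{U_k}(\omega)\bigr].
\]
Here, as in $\pi_k$, the set $U_k$ is held fixed and $\omega$ is a fresh scenario. Set $z_{k+1}=z_k-K^{-1}\Psi_k(z_k)$ if this point is within $r_k/2$ of $z_k$, and $z_{k+1}=z_k$ otherwise. In both cases $\B_{k+1}\subset\B_k$. Since the gap is $2\Lambda$-Lipschitz, also $U_{k+1}\subset U_k$.

\medskip
\textbf{Claim 1: The scenarios in $U_k$ remain independent.}
Let $\mathcal G_k$ be generated by $z_0,\dots,z_k$ and by the indices and values of the scenarios outside $U_k$. We claim that, given $\mathcal G_k$, the other scenarios are independent with law $\PP(\cdot\mid U_k)$. This is clear for $k=0$. Suppose that it holds for $k$. The point $z_{k+1}$ is $\mathcal G_k$-measurable, because $\Psi_k$ does not use the scenarios in $U_k$. Thus, given $\mathcal G_k$, the set $U_{k+1}$ is a fixed subset of $U_k$, and revealing the scenarios in $U_k\setminus U_{k+1}$ leaves the rest independent with law $\PP(\cdot\mid U_{k+1})$. This also shows that, given $\mathcal G_k$, the number $N_{k+1}$ is binomial with parameters $N_k$ and $\pi_{k+1}/\pi_k$.

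\medskip
\textbf{Claim 2: Except with probability $Ce^{-bNs}$, for all $k\le\bar k$,}
\begin{align}
\Phi_N(z)&=\Psi_k(z)+O(\delta r_k)&&\text{for }z\in\B_k,\label{c2a}\\
\nu(x,t)&\le\Lambda t+O(\delta r_k)&&\text{for }\norm{x-x_k}\le r_k/2,\ 0\le t\le r_k.\label{c2b}
\end{align}
Let $\delta_k=2^{-(\bar k-k)/4}\delta/20$, so that $\sum_{k\le\bar k}\delta_k\le\delta/3$. Put $N_{-1}=N$ and $\pi_{-1}=1$. Suppose that $N_{k-1}\ge N\pi_{k-1}/2$. By Chernoff's bound, the conditional probability that the ratio of $N_k/\pi_k$ to $N_{k-1}/\pi_{k-1}$ differs from $1$ by more than $\delta_k$ is at most
\[
2\exp(-\delta_k^2N\pi_k/6)\le2\exp\bigl(-bNs\,2^{(\bar k-k)/2}\bigr).
\]
As long as no such deviation has occurred,
\begin{equation}\label{Nk}
|N_k-N\pi_k|\le\delta N\pi_k,
\end{equation}
which supplies the hypothesis for the next index. Summing over $k$, we find that \eqref{Nk} holds for all $k\le\bar k$, except with probability $Ce^{-bNs}$.

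When \eqref{Nk} holds, $N_k\ge2^{\bar k-k}Ns$. By Claim 1, we may apply Lemma~\ref{lem:ball} to $\B_k$ and $U_k$, conditionally on $\mathcal G_k$. The failure probabilities again sum to at most $Ce^{-bNs}$. Multiplying the first conclusion of the lemma by $N_k/N=\pi_k+O(\delta r_k)$ gives \eqref{c2a}. Every scenario counted in \eqref{c2b} satisfies $\gap(x_k,\omega^j)\le t+\Lambda r_k\le2\Lambda r_k$, and so lies in $U_k$. Hence the second conclusion gives \eqref{c2b}.

\medskip
\textbf{Claim 3: Except with further probability $Cne^{-bN}$, we have $\norm{\Psi_0(\bar z)}\le\delta r_0$ and}
\begin{equation}\label{c3}
\Psi_k(z)-\Psi_k(z')=K(z-z')+O(\delta\norm{z-z'})\qquad\text{for }z,z'\in\B_k,\ k\le\bar k.
\end{equation}
Observe that
\[
\Psi_k(z)-\Phi(z)=\frac1N\sum_{j:\,\omega^j\notin U_k}\Phi(z,\omega^j)-\E\bigl[\Phi(z,\omega)\mathbf 1_{\{\omega\notin U_k\}}\bigr].
\]
By \eqref{order}, for $\omega\notin U_k$ the map $\Phi(\cdot,\omega)$ is differentiable on $\B_k$, with a symmetric Jacobian that is $O(1)$ and $O(1)$-Lipschitz. The set $U_0$ is deterministic. Proposition~\ref{prop:conc} therefore gives $\norm{\Psi_0(\bar z)}\le\delta r_0$ and $\norm{D(\Psi_0-\Phi)(\bar z)}\le\delta$ with the stated probability. As $r_0\le\delta$, it follows that $D(\Psi_0-\Phi)=O(\delta)$ on $\B_0$.

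On $\B_k$, the Jacobians of $\Psi_k-\Phi$ and $\Psi_0-\Phi$ differ only by the contribution of $U_0\setminus U_k$, which is $O(N_0/N+\pi_0)=O(\delta)$. Finally, $D\Phi=K+O(\delta)$ on $\B_0$. This proves \eqref{c3}.

\medskip
We now show by induction that $\norm{\Psi_k(z_k)}\le A\delta r_k$ for $k\le\bar k$, with a constant $A=O(1)$. This holds for $k=0$. If it holds for $k<\bar k$ and $\Lambda A\delta\le1/2$, then $z_{k+1}=z_k-K^{-1}\Psi_k(z_k)$. As $\norm{z_{k+1}-z_k}\le r_k/2$, relation \eqref{c3} yields $\Psi_k(z_{k+1})=O(\delta r_k)$. Using \eqref{c2a} for both $k$ and $k+1$, we get $\Psi_{k+1}(z_{k+1})=O(\delta r_{k+1})$. The last constant does not depend on $A$, so the induction closes if $A$ is chosen first and $\delta$ afterwards.

Put $\hat z=z_{\bar k}$. The steps have length $O(\delta r_k)$, so $\norm{\hat z-z_k}=O(\delta r_k)$ for all $k\le\bar k$. In particular, $\norm{\hat z-\bar z}\le\eta R$. Given $r\in[s,R]$, choose $k\le\bar k$ with $4r\le r_k<8r$. Then $\B(\hat z,r)\subset\B(z_k,r_k/2)$, and on this ball
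\[
\Phi_N(z)=\Psi_k(z_k)+K(z-z_k)+O(\delta r)=K(z-\hat z)+O(\delta r).
\]
This gives \eqref{lin}, while \eqref{c2b} gives \eqref{count}.

Lastly, $\Phi_N(\bar z)=O(\sqrt s)$ except with probability $2e^{-bNs}$, by Proposition~\ref{prop:conc}(i). Apply \eqref{lin} with $z=\bar z$ and $r=\max\{s,\norm{\bar z-\hat z}\}$. Since $\eta\norm{K^{-1}}\le1/2$, we obtain $\norm{\hat z-\bar z}\le C\sqrt s$.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:algo}

For $\mu>0$, Algorithm~\ref{algo} is the method of \cite{SOR} with model \eqref{model} and exact subproblem solutions. No null steps are needed because $\M\ge H$, and for the same reason we may allow $\mu=0$. Each iteration amounts to $|A(x^k)|$ independent convex programs.

\begin{algorithm}[h]
\caption{Proximal-Type Method Branching on $q$ Scenarios}\label{algo}
\begin{algorithmic}[1]
\State Choose a feasible point $x^0$, an integer $q$ and $\mu\ge0$
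\For{$k=0,1,2,\dots$}
\State Find $q$ scenarios with the smallest gaps at $x^k$ and form model \eqref{model}
\State Take $x^{k+1}\in\arg\min_{y\in X}\ \M(y;x^k)+\frac\mu2\norm{y-x^k}^2$
\EndFor
\end{algorithmic}
\end{algorithm}

Define the predicted decrease
\[
\Delta(x):=-\min_{y\in X}\bigl\{\M(y;x)+\tfrac\mu2\norm{y-x}^2\bigr\}\ge0.
\]
By Lemma~\ref{lem:model}, all iterates are feasible and $f_N(x^{k+1})\le f_N(x^k)-\Delta(x^k)$. For $\mu=0$, a feasible point is M-optimal if and only if $\Delta(x)=0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{A1} and~\ref{A2}, there are $\rho,b,C>0$, depending only on $\Lambda$, with the following property. Let $N\ge Cn$ and $1\le q\le bN$. Denote by $v_i$ and $S_i$ the optimal value and the solution set of \eqref{saa} restricted to $\Nb_i=\B(\bar x_i,\rho)$, and put $S^*=\bigcup_{i\in I^*}S_i$. With probability at least $1-Cme^{-bq}$, all the following statements hold.
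\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The set of M-optimal points is $S^*$. For $i\in I^*$, the set $S_i$ is nonempty, has diameter at most $Cq/N$, and lies within $C\sqrt{q/N}$ of $\bar x_i$.
\item For every feasible $x^0$, $\mu\in[0,b]$ and $\epsilon\in(0,1)$, there are $k\le Cm\log(N/\epsilon)$ and $i\in I^*$ such that
\[
x^k\in\Nb_i\qquad\text{and}\qquad f_N(x^k)\le v_i+\epsilon+C\mu(q/N)^2.
\]
If $\mu=0$, every cluster point of $\{x^k\}_k$ belongs to $S^*$.
\item A feasible point $x$ minimizes $f_N$ over the feasible points of $\B(x,q/N)$ if and only if $x\in S^*$. This item remains true for nonconvex pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
We choose the constants in the following order. First, $\eta$ is small in terms of $\Lambda$. Theorem~\ref{thm:loc} then provides $R\le\eta$, and we set $\rho=R/4$. Next, $\eta_0$ is small in terms of $\rho$. Finally, the bounds on $q/N$ and $\mu$ are small in terms of all of these. Put
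\[
s=\frac{\eta}{8\Lambda^2}\cdot\frac qN.
\]
We may assume that $s\ge1/N$, since otherwise the probability bound is trivial for large $C$. We work on the event where Lemma~\ref{lem:coarse} holds and Theorem~\ref{thm:loc} holds at all $m$ KKT points. It has the required probability, and the rest of the proof is deterministic.

\medskip
\textbf{Claim 1: If a feasible point $x$ lies in no $\Nb_i$, then $\Delta(x)\ge b$.}
We have $c(x)\le\eta_0$. By Assumption~\ref{A2}(c), with $\beta=\rho/(2\Lambda)$,
\[
\norm{(1-\theta)\nabla f(x)+\theta\nabla c(x)}+\theta|c(x)|\ge\beta\qquad\text{for all }\theta\in[0,1].
\]
For $0<h\le1/\Lambda$, the minimax theorem gives a vector $d$ with $\norm d\le h$ and
\begin{equation}\label{dir}
\max\bigl\{\inner{\nabla f(x)}{d},\ -|c(x)|+\inner{\nabla c(x)}{d}\bigr\}\le-h\beta.
\end{equation}
The point $x+d$ lies in $X$, by Assumption~\ref{A2}(a). Also $c(x)\le-|c(x)|+2\eta_0$. Taylor's formula for $f$ and $c$, together with Lemmas~\ref{lem:coarse} and~\ref{lem:model}, gives $\Delta(x)\ge h\beta-O(h^2+\eta_0)$. Take $h$ to be a small multiple of $\beta$, and $\eta_0$ a small multiple of $h\beta$.

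\medskip
Now fix $i$, and suppose that $\bar x_i$ is a boundary point. Interior points are treated after Claim 3. Let $\hat z=(\hat x,\hat\lambda)$ be given by Theorem~\ref{thm:loc}. Then $\hat\lambda\in[1/(2\Lambda),2\Lambda]$, $\norm{\hat x-\bar x_i}\le\rho/2$ and $\Nb_i\subset\B(\hat x,3R/8)$.

Let $Q$ be the upper left block of $K_i$, let $\zeta=\nabla c(\bar x_i)$ and $\bar\zeta=\zeta/\norm\zeta$, and let $P$ be the orthogonal projection onto $\zeta^\perp$. The bound on $K_i^{-1}$ gives $\norm\zeta\ge1/\Lambda$. For each $u$ there is a scalar $\alpha$ with $K_i(u,\alpha)=(PQu,\inner{\zeta}{u})$, so it also gives
\begin{equation}\label{inv}
\norm u\le\Lambda\bigl(\norm{PQu}+|\inner{\zeta}{u}|\bigr).
\end{equation}
Hence the eigenvalues of $PQP$ on $\zeta^\perp$ have modulus at least $1/\Lambda$. By the second-order optimality conditions, they are all positive if and only if $i\in I^*$.

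Put $\hat v=f_N(\hat x)+\hat\lambda c_N(\hat x)$ and $L=f_N+\hat\lambda c_N-\hat v$. For $x\in\B(\hat x,3R/4)$, write $u=x-\hat x$ and $r=\max\{s,\norm u\}$. Applying \eqref{lin} at $z=(x,\hat\lambda)$, and then integrating from $\hat x$ to $x$, we get
\begin{equation}\label{E1}
\norm{\nabla L(x)-Qu}\le\eta r,\qquad|c_N(x)-\inner{\zeta}{u}|\le\eta r,\qquad|L(x)-\tfrac12\inner{Qu}{u}|\le\eta r^2.
\end{equation}
Comparing \eqref{lin} at $(x,\hat\lambda)$ and at $(x,\hat\lambda+R/4)$ gives the first of the following relations, and \eqref{E1} then gives the second:
\begin{equation}\label{E2}
\nabla c_N(x)=\zeta+O(\eta),\qquad\nabla f_N(x)=-\hat\lambda\zeta+O(\eta).
\end{equation}

From now on, $x\in\Nb_i$ is feasible, with slack $\gamma=-c_N(x)$. By \eqref{E1}, $0\le\gamma\le2\Lambda r$. Lemma~\ref{lem:model} and \eqref{count} give
\begin{equation}\label{E3}
\Delta(x)\ge-H(y;x)-O(\eta r\norm{y-x})\qquad\text{if }\norm{y-x}=O(\eta r).
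\end{equation}
If $\norm u<s$, then \eqref{count} with radius and threshold both equal to $4\Lambda s/\eta$ gives $\nu(x,4\Lambda s/\eta)\le8\Lambda^2s/\eta=q/N$. Therefore
\begin{equation}\label{exact}
\M(y;x)=H(y;x)\qquad\text{if }\norm u<s\text{ and }\norm{y-x}\le2s/\eta.
\end{equation}

We also need to correct tangential steps. Let $e\perp\zeta$ be a unit vector, and let $0<h\le R/8$ satisfy $\gamma\le\eta h$. By \eqref{E2}, for $|t|\le h$,
\[
(f_N-c_N)(x+he+t\bar\zeta)-f_N(x)=-(1+\hat\lambda)\norm\zeta\,t+O(\eta h).
\]
The left-hand side is continuous in $t$, so it vanishes at some $t=O(\eta h)$. At the corresponding point $y$, the two terms in $H(y;x)$ are equal. Thus
\begin{equation}\label{bal}
y=x+he+O(\eta h),\qquad(1+\hat\lambda)H(y;x)=L(y)-L(x)-\hat\lambda\gamma\le L(y)-L(x).
\end{equation}

\medskip
\textbf{Claim 2: If $i\notin I^*$ or $\norm u\ge s$, then $\Delta(x)\ge b\,(|f_N(x)-\hat v|+s^2)$.}
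Since $f_N(x)-\hat v=L(x)+\hat\lambda\gamma=O(r^2+\gamma)$, it suffices to prove that $\Delta(x)\ge b\gamma$ and $\Delta(x)\ge br^2$.

For $y=x+\eta\gamma\bar\zeta$ we have $c_N(y)\le-\gamma/2$, and \eqref{E2} gives $f_N(y)-f_N(x)\le-\eta\gamma/(4\Lambda^2)$. By \eqref{E3}, $\Delta(x)\ge b\gamma$. To prove the second bound we may therefore assume that $\gamma\le\eta^2r^2$.

Suppose that $\norm u\ge s$, so that $r=\norm u$. Then $|\inner{\zeta}{u}|\le2\eta r$ by \eqref{E1}, and $\norm{PQu}\ge r/(2\Lambda)$ by \eqref{inv}. Use \eqref{bal} with $e=-PQu/\norm{PQu}$ and $h=\eta r$. On the segment $[x,y]$ we have $\nabla L=Qu+O(\eta r)$, whence
\begin{equation}\label{tan}
(1+\hat\lambda)H(y;x)\le-\frac{hr}{2\Lambda}+O(\eta hr).
\end{equation}
By \eqref{E3}, $\Delta(x)\ge br^2$.

Suppose instead that $\norm u<s$ and $i\notin I^*$. Use \eqref{bal} with $h=s/\eta$ and a unit vector $e\perp\zeta$ such that $\inner{Qe}{e}\le-1/\Lambda$. Then $y-\hat x=he+O(\eta h)$, and \eqref{E1} gives
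\[
L(y)-L(x)\le-\frac{h^2}{2\Lambda}+O(\eta h^2).
\]
Hence $H(y;x)\le-h^2/(12\Lambda^2)$. As $\norm{y-x}\le2h$, relation \eqref{exact} yields $\Delta(x)\ge h^2/(12\Lambda^2)-2\mu h^2\ge br^2$.

\medskip
\textbf{Claim 3: If $i\in I^*$, then $\emptyset\ne S_i\subset\B(\hat x,O(s))$, $v_i=\hat v+O(s^2)$, and}
\begin{equation}\label{PL}
\Delta(x)\ge b\,(f_N(x)-v_i)-C\mu s^2.
\end{equation}
Let $y\in\Nb_i$ with $r':=\norm{y-\hat x}\ge s$. By \eqref{E1}, the component of $y-\hat x$ along $\bar\zeta$ is $O(|c_N(y)|+\eta r')$. Positivity of $Q$ on $\zeta^\perp$ then gives
\[
L(y)\ge\frac{r'^2}{2\Lambda}-O(\eta r'^2+r'|c_N(y)|).
\]
Since $r'\le\eta$, it follows that $L(y)+\frac12\hat\lambda|c_N(y)|\ge r'^2/(4\Lambda)$. The left-hand side equals $f_N(y)-\hat v+\lambda c_N(y)$ for some $\lambda\in[0,3\Lambda]$. Therefore
\begin{equation}\label{growth}
\max\{f_N(y)-\hat v,\ c_N(y)\}\ge\frac{\norm{y-\hat x}^2}{16\Lambda^2}.
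\end{equation}

By \eqref{E1}, $c_N$ vanishes somewhere between $\hat x-s\bar\zeta$ and $\hat x+s\bar\zeta$, and at that point $f_N=\hat v+L=\hat v+O(s^2)$. Hence $S_i\ne\emptyset$ and $v_i\le\hat v+O(s^2)$. By \eqref{growth}, every $x^*\in S_i$ is within $O(s)$ of $\hat x$. Consequently $v_i\ge\hat v+L(x^*)\ge\hat v-O(s^2)$.

If $\norm u\ge s$, then \eqref{PL} follows from Claim 2. Otherwise $D:=f_N(x)-v_i$ satisfies $0\le D\le\Lambda\norm{x-x^*}=O(s)$. For $y=x^*-D\bar\zeta/(2\Lambda)$ we have $f_N(y)-f_N(x)\le-D/2$, and \eqref{E2} gives $c_N(y)\le-D/(4\Lambda^2)$. Since $\norm{y-x}=O(s)$, relation \eqref{exact} applies and proves \eqref{PL}.

\medskip
If $\bar x_i$ is an interior point, take $\hat\lambda=0$, $\zeta=0$, $\gamma=0$, $Q=K_i$ and $P$ the identity. By Lemma~\ref{lem:coarse}, $c_N\le-1/(2\Lambda)$ on $\B(\hat x,R)$, so $H(y;x)=L(y)-L(x)$ for $x$ and $y$ in that ball. The first and third estimates in \eqref{E1} hold, as do \eqref{inv}, \eqref{E3} and \eqref{exact}. Relation \eqref{bal} holds with $y=x+he$. The proofs of Claims 2 and 3 then apply with all steps along $\bar\zeta$ omitted. In Claim 3, \eqref{growth} follows directly from \eqref{E1}, the point $\hat x$ is feasible with value $\hat v$, and we take $y=x^*$.

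\medskip
\textbf{Proof of (i).} Claims 1--3 with $\mu=0$ show that every M-optimal point lies in $S^*$. Conversely, let $x\in S_i$ with $i\in I^*$, and let $a\in A(x)$. On $\Nb_i$ we have $\M_a(\cdot;x)\ge H(\cdot;x)\ge0$. On the boundary of $\Nb_i$, \eqref{growth} gives
\[
\M_a(\cdot;x)\ge\frac{\rho^2}{64\Lambda^2}-O(s^2)>\frac{2\Lambda q}{N}\ge\M_a(x;x).
\]
The last inequality holds because $a$ is active at $x$ outside $J(x)$. By convexity, $\M_a(\cdot;x)>0$ on $X\setminus\Nb_i$. Thus $x$ is M-optimal. The remaining assertions follow from Claim 3 and $\norm{\hat x-\bar x_i}\le C\sqrt s$.

\medskip
\textbf{Proof of (ii).} The values $f_N(x^k)$ are nonincreasing and lie in $[-\Lambda,\Lambda]$. We count the iterates that do not have the stated property. By Claim 1, at most $C$ iterates lie in no $\Nb_i$.

Fix $i\notin I^*$. Classify the iterates in $\Nb_i$ by the sign of $f_N(x^k)-\hat v$ and by the dyadic interval containing $|f_N(x^k)-\hat v|+s^2$. By Claim 2, each class contains at most $C$ iterates. There are at most $C\log N$ classes, since $s\ge1/N$.

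Fix $i\in I^*$. By \eqref{PL}, an iterate in $\Nb_i$ that violates the stated bound satisfies $\Delta(x^k)\ge\frac b2(f_N(x^k)-v_i)$ and $f_N(x^k)-v_i>\epsilon$. This happens at most $C\log(2/\epsilon)$ times. Summing over $i$ gives the iteration bound.

If $\mu=0$, then $\Delta(x^k)\to0$. By Claims 1--3, all late iterates lie in balls $\Nb_i$ with $i\in I^*$ and satisfy $f_N(x^k)\le v_i+\Delta(x^k)/b$. Hence all cluster points are in $S^*$.

\medskip
\textbf{Proof of (iii).} Convexity has been used only in the proof of (i). If $x\in S_i$ with $i\in I^*$, then $\B(x,q/N)\subset\Nb_i$, which gives one implication.

Conversely, let $x$ minimize $f_N$ over the feasible points of $\B(x,q/N)$. Suppose that $x$ lies in no $\Nb_i$. By \eqref{dir} and Lemma~\ref{lem:coarse}, a short step along $d$ decreases $f_N$, and it also decreases $c_N$ if $c_N(x)=0$. This is impossible, so $x\in\Nb_i$ for some $i$.

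If $\gamma>0$, a short step along $\bar\zeta$ would improve $x$, so $\gamma=0$. If $\norm u\ge s$, then \eqref{tan} holds for all small $h>0$ and again improves $x$, so $\norm u<s$. The last step in Claim 2 has length at most $2s/\eta\le q/N$, which rules out $i\notin I^*$. Finally, $S_i\subset\B(x,q/N)$ by Claim 3, so $x\in S_i$.
\end{proof}

\begin{corollary}[Global optimality]\label{cor:global}
Under Assumptions~\ref{A1} and~\ref{A2}, suppose that \eqref{true} has only one local minimizer. Let $\delta\in(0,1)$, $q=\lceil C\log(2m/\delta)\rceil$ and $N\ge C(n+q)$. With probability at least $1-\delta$, the M-optimal points are exactly the global solutions of \eqref{saa}. On the same event, for every feasible $x^0$ and $\epsilon\in(0,1)$, Algorithm~\ref{algo} with $\mu=0$ reaches a feasible point whose value is within $\epsilon$ of the global optimum after solving at most
\[
(2m/\delta)^{C'}\log(N/\epsilon)
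\]
convex programs. Here $C$ and $C'$ depend only on $\Lambda$.
\end{corollary}

\begin{proof}
Let $I^*=\{i\}$. Global solutions of \eqref{saa} are M-optimal, so by Theorem~\ref{thm:main}(i) they form the set $S_i$, and $v_i$ is the global optimal value. Now combine item (ii) with $|A(x^k)|=e^{O(q)}$.
\end{proof}

\begin{remark}[Nearly active pieces]\label{rem:eps}
In the spirit of \cite{PRA} and \cite[\S6]{SOR}, one may instead branch on $J(x)=\{j:\gap(x,\omega^j)\le\varepsilon\}$. Theorem~\ref{thm:main} then holds with $q=N\varepsilon$. Indeed, the rule defining $J(x)$ enters the proof only twice. Relation \eqref{exact} now follows from \eqref{order}, since $4\Lambda s/\eta\le\varepsilon$. In the proof of (i), \eqref{count} gives $\M_a(x;x)\le2\Lambda\nu(x,\varepsilon)=O(\varepsilon)$, which suffices.
\end{remark}

\section{A Matching Example}\label{sec:ex}

The failure probability in Theorem~\ref{thm:main} does not tend to zero with $N$ when $q$ is fixed. We show that this is unavoidable, and that exponential decay in $q$ is the correct rate. The mechanism is the repeated crossing of a line by an empirical distribution function, studied by Nair, Shepp and Klass \cite{NSK}.

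Let $X=[-3,3]$, let $\omega$ have density $[1-|\omega|]_+$, and set
\[
\ff(x,\omega)=\min\bigl\{\tfrac12x^2+(x-\omega),\ \tfrac12x^2-(x-\omega)\bigr\},\qquad\cc(x,\omega)=x^2-4.
\]
Then $f'(x)=x|x|-x$ for $|x|\le1$, and $f'(x)=x-\operatorname{sign}x$ otherwise. The Fritz John points are the two global minimizers $\pm1$ and the local maximizer $0$. All three are nondegenerate, so Assumptions~\ref{A1} and~\ref{A2} hold for some $\Lambda$.

\begin{theorem}\label{thm:lower}
For all large $N$ and $0\le q\le N/100$, with probability at least $\frac12e^{-32q-48}$, this problem has a point $x^*$ with $f(x^*)\ge\min f+1/9$ that is the unique minimizer of $\M(\cdot;x^*)$. The point $x^*$ is a strict local minimizer of $f_N$, and it minimizes $f_N$ over $\B(x^*,q/N)$.
\end{theorem}

\begin{proof}
Let $h=2/N$ and $W(x)=|\{j:\omega^j\le x\}|-N/2-x/h$. Away from the scenarios, $f_N'=-hW$. Moreover, $\E W(\pm\frac14)=\pm3N/32$. Let $T$ be the first $x\ge-\frac14$ with $W(x)\ge q+1$. By Chebyshev's inequality, the event $\{W(-\frac14)<0,\ T\le\frac14\}$ has probability at least $1/2$ for large $N$. Almost surely $W$ increases only by unit jumps, so on this event $T$ is a scenario and $q+1\le W(T)\le q+2$.

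Given the scenarios up to $T$, the others are independent with the law of $\omega$ conditioned on $\omega>T$, by the Markov property of order statistics. Put $l=(2q+3)h\le1/8$. Since $\PP(\omega>\frac14)\ge\frac14$, the conditional probability that $(T,T+l]$ contains no scenario is at least $(1-4l)^N\ge e^{-8lN}=e^{-32q-48}$.

In that case, $x^*=T+hW(T)$ satisfies $f_N'(x^*)=0$ and is at distance at least $(q+1)h$ from every scenario. Within this distance, $f_N(y)=f_N(x^*)+\frac12(y-x^*)^2$, which proves the last assertion. If $a\in A(x^*)$ differs from the active tuple in $k\le q$ scenarios, then for all $y$,
\[
f_N^a(y)-f_N(x^*)\ge\tfrac12(y-x^*)^2+kh\bigl((q+1)h-|y-x^*|\bigr)\ge kh^2\bigl(q+1-\tfrac k2\bigr).
\]
Hence $\M_a(y;x^*)>0$ unless $k=0$ and $y=x^*$. Finally, $|x^*|\le1/3$ and $f(0)-f(1)=1/6$, so $f(x^*)-f(1)\ge\frac16-\frac1{18}=\frac19$.
\end{proof}

Algorithm~\ref{algo} never leaves such a point. Taking $q=\lceil N\varepsilon\rceil$ shows that the same happens for the rule in Remark~\ref{rem:eps}. Thus, over our class of problems, models with tolerance $\varepsilon_N\to0$ exclude spurious points with probability tending to one if and only if $N\varepsilon_N\to\infty$.

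\section{Conclusions}

For sampled max-min problems, the benefit of a richer model can be measured. Branching on $q$ scenarios makes the probability of any spurious M-optimal point exponentially small in $q$, uniformly in the sample size and the dimension, and no faster rate is possible. A model of bounded size therefore recovers the local minimizers of the true problem and solves the sampled problem near them to any accuracy.

The constants depend on $\Lambda$ and have not been optimized. In applications $\Lambda$ may itself grow with the dimension, or with the reliability level of a buffered constraint. The results also assume bounded data, an inactive set $X$ and nondegenerate KKT points, and the algorithmic ones assume convex pieces. Weakly concave smooth pieces and manifolds of KKT points remain open.

\begin{thebibliography}{99}\small

\bibitem{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

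\bibitem{FY} Feng, Z. and Yuan, Y. (2026). A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084.

\bibitem{FSS} Foster, D.~J., Sekhari, A., and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem{JLGJ} Jin, C., Liu, L.~T., Ge, R., and Jordan, M.~I. (2018). On the local minima of the empirical risk. arXiv:1803.09357.

\bibitem{Kiefer} Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Annals of Mathematical Statistics}, 38:1323--1342.

\bibitem{LHP} Le Thi, H.~A., Huynh, V.~N., and Pham Dinh, T. (2026). Finding directional stationary points of DC programs. arXiv:2605.15838.

\bibitem{Maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, pages 3--17. Springer.

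\bibitem{Megiddo} Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. \emph{Journal of the ACM}, 31:114--127.

\bibitem{MBM} Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46:2747--2774.

\bibitem{NSK} Nair, V.~N., Shepp, L.~A., and Klass, M.~J. (1986). On the number of crossings of empirical distribution functions. \emph{Annals of Probability}, 14:877--890.

\bibitem{Niu} Niu, Y.-S. (2026). RA-DCA: A randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550.

\bibitem{PRA} Pang, J.-S., Razaviyayn, M., and Alvarado, A. (2017). Computing B-stationary points of nonsmooth DC programs. \emph{Mathematics of Operations Research}, 42:95--118.

\bibitem{PK} Portnoy, S. and Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. \emph{Statistical Science}, 12:279--300.

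\bibitem{QCLP} Qi, Z., Cui, Y., Liu, Y., and Pang, J.-S. (2019). Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization. arXiv:1910.02488.

\bibitem{SOR} Sempere, G.~M., de Oliveira, W., and Royset, J.~O. (2024). A proximal-type method for nonsmooth and nonconvex constrained minimization problems. arXiv:2407.07471.

\bibitem{TR} Tian, L. and Royset, J.~O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

\bibitem{Tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem{VG} Van Dessel, G. and Glineur, F. (2025). Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372.

\bibitem{WDJ} Wang, P., D\'iaz, M., and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

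\end{thebibliography}
\end{document}
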